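\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\cO{{\mathcal O}}
\DeclareMathOperator{\FJ}{FJ}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal degree exponents for Fritz John representations of objectives of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a polynomial in $n$ variables that is non-negative on the set $S$ given by $m$ inequalities $g_j\ge0$, with $g_j\ne0$ and all degrees at most $d$.
Suppose that $f$ takes finitely many values at the points of $S$ where the active gradients are dependent.
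Mai [arXiv:2205.11797] proved that, on the feasible Fritz John pairs, $f$ equals a sum of squares of polynomials of degree $O(d)^{2n+3m+3}$.
We show that, for fixed $n\ge3$ and $f$ of bounded degree, the worst-case degree is $\Theta(m^{n-2}d^{n-1})$.
If finiteness is assumed on all complex points with dependent active gradients, degree $3n\sqrt{\deg f}\,((m+1)d)^{n/2}$ suffices.
The exponent $n/2$ of $d$ is then optimal for even $n\ge4$ and $m\ge n+1$.
Both lower bounds also hold for the order at which the denominator-free Fritz John relaxations become exact, on compact problems whose active gradients are independent everywhere.
\end{abstract}
\tableofcontents

\section{Introduction}

\paragraph{Exact relaxations.}
Let $f,g_1,\dots,g_m$ belong to the space $\R_d[x]$ of real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$. We study the problem
\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x)\,,\qquad S(g):=\{x\in\R^n\,:\,g_1(x)\ge0,\dots,g_m(x)\ge0\}\,.
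\end{equation}
Lasserre's hierarchy \cite{lasserre} approximates $f^\star$ by semidefinite programs, but it need not reach $f^\star$ at any finite order.
Nie, Demmel, and Sturmfels \cite{nds}, Demmel, Nie, and Powers \cite{dnp}, and Nie \cite{nie} obtain finite convergence, under suitable assumptions, by adding first-order optimality conditions as equations.

\paragraph{Representations based on the Fritz John conditions.}
Mai \cite{mai1} introduces multipliers $\bar\lambda=(\lambda_0,\dots,\lambda_m)$ and the equations
\begin{equation}
h_{\FJ}:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big)\,.
\end{equation}
The variant $h^+_{\FJ}$ has $\lambda_j^2$ in place of $\lambda_j$ in all entries but the last.
Let $Z$ (resp.\ $Z^+$) be the set of real zeros $(x,\bar\lambda)$ of $h_{\FJ}$ (resp.\ $h_{\FJ}^+$) with $x\in S(g)$.
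The constraint $g_j$ is \emph{active} at $x$ if $g_j(x)=0$.
Let $C_\C(g)$ be the set of $x\in\C^n$ at which the gradients of the active constraints are linearly dependent, and let $C(g):=C_\C(g)\cap\R^n$.

Denote by $w(f,g)$ the least $w$ such that $f$ agrees on $Z$ with a sum of squares of polynomials in $\R_w[x,\bar\lambda]$.
If $f\ge0$ on $S(g)$ and $f(C(g)\cap S(g))$ is finite, then \cite[Theorem 2]{mai2} gives
\begin{equation}\label{eq:mai}
w(f,g)\le d\big((d+1)(2d+1)^{2n+3m+1}-1\big)\,.
\end{equation}
The proof is a Lagrange interpolation on the finite set $f(Z)$.
Mai combines \eqref{eq:mai} with the Positivstellensatz bound of Lombardi, Perrucci, and Roy \cite{lpr}.
When $f^\star$ is attained, this yields an exact relaxation order depending only on $n,m,d$. That order is a tower of exponentials.

\paragraph{Other degree bounds.}
Hua and Qu \cite{huaqu} prove exactness at order $O(nd)$ for $n$ equations with no complex zero at infinity.
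Huang \cite{huang} bounds the exact order of Lasserre's hierarchy under the Archimedean and second-order optimality conditions, in terms of the coefficients and conditioning of the problem.
On the negative side, Laurent \cite{laurent} gives a lower bound linear in $n$ for the cut polytope.
Grigoriev and Vorobjov \cite{gv} give an exponential one for Positivstellensatz refutations of an infeasible system of repeated squarings.
These results do not determine the true growth of $w(f,g)$.

\paragraph{Contribution.}
Let $e:=\deg f\ge1$, and assume that $f\ge0$ on $S(g)$.
We prove two pairs of bounds.
\begin{enumerate}
\item If $n\ge3$, no $g_j$ is zero, and $f(C(g)\cap S(g))$ is finite, then
\[
w(f,g)=O_n\big(e\,m^{n-2}d^{n-1}+e^{n+1}\big)
\]
(Theorem \ref{th:up.real}).
Degree $\Omega_n(m^{n-2}d^{n-1})$ can be necessary with $e=1$, $S(g)$ compact, and $C(g)=\emptyset$ (Theorem \ref{th:low.real}).
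\item If $n\ge2$ and $f(C_\C(g))$ is finite, then
\[
w(f,g)\le3n\sqrt e\,((m+1)d)^{n/2}
\]
(Theorem \ref{th:up.complex}).
For even $n\ge4$, degree $\Omega_n(d^{n/2})$ can be necessary with $e=1$, $m=n+1$, $S(g)$ compact, and $C_\C(g)=\emptyset$ (Theorem \ref{th:low.complex}).
\end{enumerate}
Thus, for bounded $e$, the exponent $2n+3m+3$ of $d$ in \eqref{eq:mai} can be lowered to $n-1$ and no further.
Degenerate points that are not even real are enough to raise the exponent from $n/2$ to $n-1$.

The lower bounds remain valid when all products of the $g_j$ are allowed.
They also bound from below the exact order of both the moment and the sum-of-squares relaxations.
The second example satisfies the nonsingularity assumption of \cite{nie}, so Nie's Jacobian relaxation can need order $2^{n/2-1}$ with constraints of degree at most six.
Our upper bounds concern $w(f,g)$ only. We do not determine the worst-case exact order.

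We outline the proofs.
Each example has $N$ curves of Fritz John points on which the objective, a coordinate $s$ up to a constant, takes $N$ different values.
In a suitable limit, a polynomial of low degree distinguishes these curves only through $s$.
A representation then becomes a univariate identity at $N$ points, which forces degree $N/2$.
The exponent $n/2$ in the upper bound comes from an interpolation result (Lemma \ref{lem:sqrt}).
We show that all but $O_n(\delta^n/r)$ connected components of a complex variety defined in degree $\delta$ can be separated from the rest in degree $O_n(\delta+r)$.
Lagrange interpolation is needed only for the exceptions.

The separation step uses vanishing theorems and Skoda's theorem, following Ein and Lazarsfeld \cite{el}.
The exceptions are counted with a polar curve, an idea that goes back to Kuo and Lu \cite{kuolu}.
B\"urgisser and Scheiblechner \cite{bs} give single-exponential degree bounds for arbitrary locally constant functions on a variety.
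The saving of a square root in Lemma \ref{lem:sqrt} uses that the function factors through $f$.

\paragraph{Organization.}
Section \ref{sec:pre} develops the duality and interpolation lemmas.
Section \ref{sec:upper} derives the upper bounds.
Section \ref{sec:lower} constructs the examples and states the optimal exponents. Its two constructions use only Lemma \ref{lem:dual}.

\section{Preliminaries}\label{sec:pre}
Throughout, $n\ge2$, $m\ge1$, and $1\le e=\deg f\le d$.
Constants implied by $O_n$ and $\Omega_n$ depend only on $n$.

\subsection{Fritz John points}
Let $X_\C$ be the set of $x\in\C^n$ at which $\nabla f$ and the active gradients are linearly dependent.
It is the zero set of the maximal minors of the $(n+m)\times(m+1)$ matrix
\begin{equation}\label{eq:matrix}
\begin{bmatrix}\nabla f&\nabla g_1\ \cdots\ \nabla g_m\\0&\diag(g_1,\dots,g_m)\end{bmatrix},
\end{equation}
which have degree at most $(m+1)d-1$.
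The set $X:=X_\C\cap S(g)$ is the projection of $Z$ to $\R^n$.

\begin{lemma}\label{lem:sard}
The set $f(X_\C\setminus C_\C(g))$ is finite.
\end{lemma}
\begin{proof}
Let $J$ be the active set at a point of $X_\C\setminus C_\C(g)$.
This point is critical for $f$ on the smooth variety where the $g_j$, $j\in J$, vanish and have independent gradients.
A regular function on a smooth complex variety has finitely many critical values, and there are finitely many sets $J$.
\end{proof}

\subsection{Moment/Sum-of-squares relaxations}
Let $P_k(g)$ be the cone of sums $\sum_{\alpha\in\{0,1\}^m}\sigma_\alpha g^\alpha$.
Here $g^\alpha=\prod_jg_j^{\alpha_j}$, each $\sigma_\alpha$ is a sum of squares in $\R[x,\bar\lambda]$, and $\deg(\sigma_\alpha g^\alpha)\le2k$.
For a tuple $h$ of polynomials, let $I_k(h)$ be the span of the multiples of its entries that have degree at most $2k$.
For $2k\ge e$, set
\begin{align*}
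\rho_k(f,g,h)&:=\sup\{\xi\in\R\,:\,f-\xi\in P_k(g)+I_k(h)\}\,,\\
\tau_k(f,g,h)&:=\inf\{L(f)\,:\,L\in\R_{2k}[x,\bar\lambda]^*,\ L(1)=1,\ L\ge0\text{ on }P_k(g)+I_k(h)\}\,.
\end{align*}
Clearly $\rho_k\le\tau_k$. In \cite{mai2}, the first value is written $\rho_k(f,\Pi g,h)$.

The next lemma is a standard closedness argument (compare Powers and Scheiderer \cite{ps}).

\begin{lemma}\label{lem:dual}
Let $\emptyset\ne Z_0\subset S(g)\times\R^{m+1}$ and $2k\ge e$.
The cone of restrictions $P_k(g)|_{Z_0}$ is closed in $\R_{2k}[x,\bar\lambda]|_{Z_0}$.
If it does not contain $f+c$, then $\tau_k(f,g,h)<-c$ for every tuple $h$ that vanishes on $Z_0$.
\end{lemma}
\begin{proof}
Choose a finite set $Z_1\subset Z_0$ such that elements of $\R_{2k}[x,\bar\lambda]|_{Z_0}$ are determined by their values on $Z_1$.
For each $\alpha$, consider the polynomials $p$ with $\deg(p^2g^\alpha)\le2k$, modulo those for which $p^2g^\alpha$ vanishes on $Z_0$.
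On this quotient, $(\sum_{Z_1}p^2g^\alpha)^{1/2}$ is a norm.
Each $\sigma_\alpha$ is a sum of a bounded number of squares, and all terms are non-negative on $Z_0$.
Hence a convergent sequence in the cone has bounded representations, and a subsequence of them converges.

For the second claim, take a functional $L$ on $\R_{2k}[x,\bar\lambda]|_{Z_0}$ that is non-negative on the cone and has $L(f+c)<0$.
Adding a small multiple of the evaluation at a point of $Z_0$ and rescaling gives $L(1)=1$.
Then $L$ is feasible for $\tau_k(f,g,h)$.
\end{proof}

\subsection{Tools from complex algebraic geometry}
Besides the theorems of B\'ezout and Bertini, we use the following results.
\begin{enumerate}
\item[(a)] \emph{Kawamata--Viehweg vanishing} \cite[Theorem 4.3.1]{laz}.
If $M$ is a nef and big divisor on a smooth projective variety $Y$, then $H^1(Y,\cO(K_Y+M))=0$.
\item[(b)] \emph{Skoda's theorem} \cite[Theorem 9.6.21]{laz}.
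Let $\pi:Y\to\PP^n$ be a log resolution of a non-zero ideal sheaf $\mathfrak a$, with $\mathfrak a\cO_Y=\cO(-F)$.
Then $\pi_*\cO(K_{Y/\PP^n}-nF)\subset\mathfrak a$.
\item[(c)] \emph{Grothendieck's connectedness theorem} \cite[Expos\'e XIII, Th\'eor\`eme 2.1]{sga}, applied to the completed local rings of a normal variety of dimension $n$.
On such a variety, consider a connected component of the support of an effective Cartier divisor.
Any two of its irreducible components are joined by a chain in which consecutive components meet in dimension at least $n-2$.
\item[(d)] \emph{Koll\'ar's Nullstellensatz} \cite{kollar}.
If polynomials $p_i$ of degree at most $e$ have no common zero in $\C^n$, then $1=\sum_ia_ip_i$ with $\deg a_i\le\max\{3,e\}^n$.
\end{enumerate}

\subsection{Interpolation on complex varieties}
Let $h_1,\dots,h_l\in\C[x]$ have degree at most $\delta\ge1$ and not all be zero.
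Let $V\subset\C^n$ be their zero set. Put $D:=\delta+1$ and fix an integer $\ell\ge D$.

The homogenizations of the $h_j$ in degree $\delta$ generate an ideal sheaf $\mathfrak a$ on $\PP^n$.
Let $Y_0$ be its normalized blow-up, write $\mathfrak a\cO_{Y_0}=\cO(-F)$, and let $H$ be the pull-back of the hyperplane at infinity.
We keep the same letters for further pull-backs and for supports.
The divisor $\delta H-F$ is base point free.
The span $\mathcal L$ of all $h_j$ and $x_ih_j$ gives the Segre embedding of the blow-up, which lies in $\PP^n\times\PP^{l-1}$.
So $\mathcal L$ defines a finite morphism $\psi$ from $Y_0$ to a projective space, with $\psi^*\cO(1)=\cO(DH-F)$.

Let $Y$ be the normalized blow-up of $Y_0$ along $\cO(-F)+\cO(-\ell H)$, and let $\pi:Y\to\PP^n$ be the projection.
On $Y$ we have
\begin{equation}
F=E+G\,,\qquad \ell H=E+A\,,
\end{equation}
with effective Cartier divisors $E,G,A$ and $G\cap A=\emptyset$.
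Over a small open set $U\subset Y_0$, the second blow-up lies in $U\times\PP^1$, and $G$ is the preimage of $U\times\{0\}$.
Hence $G\to Y_0$ is finite, and so $\psi$ is finite on $G$.

Over $\C^n$ we have $G=F$, with support $\pi^{-1}(V)$.
The fibers of $\pi$ are connected.
So the preimage of each connected component of $V$ lies in a single connected component of $G$.

\begin{lemma}\label{lem:extend}
For every locally constant function $\chi:G\to\C$ there is $p\in\C[x]$ of degree at most $n\ell$ with $p\circ\pi=\chi$ on $\pi^{-1}(V)$.
In particular, if $v$ is an isolated point of $V$, then some polynomial of degree at most $n(\delta+1)$ equals $1$ at $v$ and $0$ on $V\setminus\{v\}$.
\end{lemma}
\begin{proof}
Pull everything back to a log resolution $Y'$ of $\mathfrak a$ that dominates $Y$.
The divisor $K:=K_{Y'/\PP^n}$ is effective and exceptional.
The divisor $A-G=\ell H-F$ is nef, and
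\[
K+nA-nG\sim K_{Y'}+(n+1)H+n(A-G)\,.
\]
By (a), the restriction map $H^0(\cO(K+nA))\to H^0(\cO(K+nA)|_{nG})$ is onto.
Lift the section $\chi\cdot1$ to a rational function $p$.
Its poles are bounded by $K+n\ell H$, so $p$ is a polynomial of degree at most $n\ell$.

Let $v\in V$, and let $\chi_v$ be the value of $\chi$ on the fiber over $v$.
Near this fiber, $p-\chi_v$ is a section of $\cO(K-nF)$.
By (b), it lies in $\mathfrak a_v$, so $p(v)=\chi_v$.
For the last claim, take $\ell=D$ and note that the fiber over an isolated point is a connected component of $G$.
\end{proof}

Call a connected component of $V$ \emph{linked} if its preimage lies in the same connected component of $G$ as the preimage of another connected component of $V$.
The main step is to show that few components are linked.

\begin{lemma}\label{lem:linked}
If $\ell=D+r$ with $r\ge1$, then at most $2nD^n/r$ connected components of $V$ are linked.
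\end{lemma}
\begin{proof}
We may assume that some component is linked. Linked components have positive dimension.

\emph{Step 1: reduction to a surface.}
Choose general $\gamma_1,\dots,\gamma_{n-2},\gamma\in\mathcal L$.
Let $\Sigma\subset Y$ be the preimage under $\psi$ of the linear space $\gamma_1=\dots=\gamma_{n-2}=0$.
By Bertini's theorems, $\Sigma$ is a normal irreducible surface, and $\Sigma\setminus(F\cup H)$ is the smooth complete intersection
\[
\Sigma^*:=\{x\in\C^n\setminus V\,:\,\gamma_1(x)=\dots=\gamma_{n-2}(x)=0\}\,.
\]
Since $\psi$ is finite on $G$, each irreducible component of $G$ meets $\Sigma$ in an irreducible curve.
For the same reason, every closed subset of $G$ of dimension $n-2$ meets $\Sigma$.
By (c), each connected component of $G$ therefore meets $\Sigma$ in a connected curve.

Every irreducible component of $G\cap\Sigma$ that is not contained in $H$ lies, away from $H$, over one connected component of $V$. We call that component its \emph{label}.
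Every connected component of $V$ occurs as a label, because its preimage is a divisor in $Y\setminus H$ and $\Sigma$ is general.

\emph{Step 2: a finite map to the plane.}
Now choose a general polynomial $\xi$ of degree one, and write $\dv\xi=H'-H$.
The set $H\cap H'\cap\Sigma$ is finite.
It avoids the singular points of the reduced curve $(G\cup H)\cap\Sigma$ and the indeterminacy points of $\gamma|_\Sigma$.
On $\Sigma$, consider the rational functions
\[
v:=1/\xi\,,\qquad u:=\gamma\,\xi^r\,.
\]
We have $\dv\gamma=M+F-DH$ with $M$ effective, so $\dv u=M+rH'+G-A$.
Thus $u$ is regular near $G$ and vanishes on $G$.
The function $v$ is regular off $H'$ and vanishes on $H\setminus H'$.

Let $V'$ be a linked component.
There is a chain of irreducible curves in $G\cap\Sigma$ from one labeled $V'$ to one with a different label.
Let $B_2$ be the first curve in the chain with a different label, and let $B_1$ be the last labeled curve before it.
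Then $B_1$ and $B_2$ meet the same connected component $Q$ of $G\cap H\cap\Sigma$, at points outside $H'$.
Indeed, the curves between them lie in $H$, and if there are none, then $B_1\cap B_2\subset H$.

On $B_1$, the function $v$ is non-constant and $u$ vanishes. Since $u\ne0$ on $\Sigma$, the functions $u,v$ are algebraically independent.
Let $\theta=(v,u):\Sigma'\to\C^2$ be the normalization of the plane in the function field of $\Sigma$.
The open subset of $\Sigma$ on which $u,v$ are regular maps birationally to $\Sigma'$.
The connected set $Q\setminus H'$ maps into the finite set $\theta^{-1}(0)$, hence to one point.
Curves on which $v$ is non-constant are not contracted, and distinct ones have distinct images because $\Sigma'$ is normal.

For $y\in\theta^{-1}(0)$, let $k_y\ge1$ be the number of irreducible components of $\{u=0\}\subset\Sigma'$ through $y$.
We have shown that each linked component labels a curve through a point $y$ with $k_y\ge2$. Therefore
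\begin{equation}\label{eq:ky}
\#\{\text{linked components}\}\le2\sum_y(k_y-1)\,.
\end{equation}

\emph{Step 3: the Riemann--Hurwitz formula.}
Let $\mathcal B\subset\C^2$ be the union of $\{u=0\}$ and the components of the branch curve of $\theta$ other than $\{v=0\}$.
Choose a small bidisc $\Delta_1\times\Delta_2$ about $0$, with $\Delta_1$ much smaller than $\Delta_2$, such that:
\begin{itemize}
\item its preimage is a disjoint union of connected neighborhoods $U_y$ of the points $y\in\theta^{-1}(0)$;
\item in the bidisc, $\mathcal B$ is proper over $\Delta_1$, meets $\{v=0\}$ only at $0$, and is unramified over $\Delta_1\setminus\{0\}$;
\item the fibers of $v$ over $\Delta_1\setminus\{0\}$ are smooth, and distinct components of $\{u=0\}$ do not meet there.
\end{itemize}
Then $v:U_y\setminus\{v=0\}\to\Delta_1\setminus\{0\}$ is a locally trivial fibration, compatibly with $\{u=0\}$.
Its total space is connected, since $U_y$ is connected and normal.
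So monodromy permutes the connected components of a fiber transitively.
Each of the $k_y$ curves through $y$ covers $\Delta_1$, and hence meets every component of every such fiber.

Let $W$ be one of these components.
The map $u:W\to\Delta_2$ is proper, of some degree $\nu$, and has at least $k_y$ distinct zeros.
The Euler characteristic of $W$ is at most $1$, so $u|_W$ has at least $\nu-1$ critical points, counted with multiplicity.
The zeros of $u$ account for at most $\nu-k_y$ of them.
So at least $k_y-1$ of them have $u\ne0$.

Let $\Gamma_i$ be the components of the divisor of $dv\wedge du$ on $\Sigma'$ that meet $\theta^{-1}(0)$ and are not contained in $\{uv=0\}$. Let $\kappa_i$ be their multiplicities.
The critical points just found lie on the branches $\mathfrak b$ of the $\Gamma_i$ centered in $\theta^{-1}(0)$.
Such a branch meets a nearby fiber of $v$ in $\ord_{\mathfrak b}v$ points.
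Since $\gamma=uv^r$, we obtain
\begin{equation}\label{eq:polar}
\sum_y(k_y-1)\le\sum_i\kappa_i\sum_{\mathfrak b\subset\Gamma_i}\ord_{\mathfrak b}v
\le\frac1r\sum_i\kappa_i\sum_{\mathfrak b\subset\Gamma_i}\ord_{\mathfrak b}\gamma
\le\frac1r\sum_i\kappa_i\deg(\gamma|_{\Gamma_i})\,.
\end{equation}
Here $\deg(\gamma|_{\Gamma_i})$ is the degree of $\gamma$ as a map from $\Gamma_i$ to $\PP^1$.

\emph{Step 4: B\'ezout's theorem.}
Both $\xi$ and $\gamma$ are non-constant on $\Gamma_i$.
If the valuation defined by $\Gamma_i$ were centered at a point of $\Sigma$, both functions would be indeterminate there. Step 2 excludes this.
So its center is a curve.
This curve is not contained in $H$, where $\xi$ has a pole, nor in $F$, since $\gamma$ vanishes on $F\setminus H$.
We may therefore regard $\Gamma_i$ as a curve in $\Sigma^*\subset\C^n$.

The number $\kappa_i$ is then its multiplicity in the divisor cut on $\Sigma^*$ by the Jacobian determinant of $(\gamma_1,\dots,\gamma_{n-2},\gamma,\xi)$.
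This determinant has degree at most $nD$.
Hence $\sum_i\kappa_i\deg\Gamma_i\le nD^{n-1}$. Also $\deg(\gamma|_{\Gamma_i})\le D\deg\Gamma_i$.
Now \eqref{eq:ky} and \eqref{eq:polar} give the claim.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Suppose that $f(V)$ is finite.
For every $\phi:f(V)\to\C$, the function $\phi\circ f$ agrees on $V$ with a polynomial of degree at most $3n\sqrt e\,(\delta+1)^{n/2}$.
\end{lemma}
\begin{proof}
Take $r:=\lceil\sqrt e\,D^{n/2}\rceil$ and $\ell:=D+r$.
The polynomial $f$ is constant on each connected component of $V$.
Let $P$ be the univariate Lagrange interpolant of $\phi$ at the values of $f$ on the linked components.
By Lemma \ref{lem:linked}, $\deg P(f)\le2neD^n/r\le2n\sqrt e\,D^{n/2}$.
The function $\phi\circ f-P(f)$ is locally constant on $V$ and vanishes on all linked components.
So it comes from a locally constant function on $G$.
By Lemma \ref{lem:extend}, it agrees on $V$ with a polynomial of degree at most $n(D+r)\le3n\sqrt e\,D^{n/2}$.
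\end{proof}

\subsection{Interpolation on real Fritz John points}
If only $f(X)$ is finite, then $f(X_\C)$ may be infinite, and Lemma \ref{lem:sqrt} does not apply.
We treat the finite and the infinite fibers of $f$ separately.

\begin{lemma}\label{lem:isolated}
Let $\Gamma$ be the set of isolated points of a real algebraic subset of $\R^n$ defined in degree at most $\delta\ge1$.
Every function $\Gamma\to\R$ agrees with a polynomial of degree at most $3n(2\delta)^{n/2}$.
\end{lemma}
\begin{proof}
By Milnor's bound \cite{milnor}, $|\Gamma|\le(2\delta)^n$.
Put $k:=\lceil2(2\delta)^{n/2}\rceil$, so that $k\ge\delta$ and $\binom{k+2}{2}>|\Gamma|$.
It suffices to show that the evaluations at the points of $\Gamma$ are linearly independent on $\R_{n(k+1)}[x]$.
Suppose not, and let $\Gamma_0$ be a minimal dependent subset.
Let $W$ be the complex zero set of all polynomials in $\R_k[x]$ that vanish on $\Gamma_0$.

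For every real linear surjection $\varpi:\R^n\to\R^2$, some non-zero real polynomial $R$ of degree at most $k$ vanishes on $\varpi(\Gamma_0)$.
Any such $R$ vanishes on $\varpi(W)$. Hence $\dim W\le1$.

By Lemma \ref{lem:extend} and the minimality of $\Gamma_0$, no $a\in\Gamma_0$ is isolated in $W$.
But $a$ is isolated in $W\cap\R^n$, because $k\ge\delta$.
So $W$ has two distinct conjugate branches at $a$.
For general $\varpi$, their images are distinct, and so $\nabla R$ vanishes on $\varpi(\Gamma_0)$.
Taking $R$ of minimal degree gives a contradiction.
\end{proof}

Put $X_j:=\{x\in X:g_j(x)=0\}$, and let $\mathcal T_j$ be the set of $t$ for which $X_j\cap f^{-1}(t)$ is infinite.
We bound $|\mathcal T_j|$ by the critical point method (see \cite{bpr}).

\begin{lemma}\label{lem:count}
If $f(X)$ is finite and $g_j\ne0$, then $|\mathcal T_j|\le n\Delta$, where $\Delta:=2d(6md)^{n-2}$.
\end{lemma}
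\begin{proof}
Let $\mathcal T$ be the set of $t$ such that $x_1$ takes infinitely many values on $X_j\cap f^{-1}(t)$.
By symmetry among the coordinates, it suffices to prove $|\mathcal T|\le\Delta$.
Write $x'=(x_2,\dots,x_n)$, and let $\nabla'$ be the gradient in $x'$.

For each $t\in\mathcal T$, mark $e\Delta+1$ points of $X_j\cap f^{-1}(t)$ with distinct first coordinates $\zeta$ such that $g_j(\zeta,\cdot)\ne0$.
Choose $R$ larger than the norms of all marked points.
Let $\Phi$ be the sum of the squares of the maximal minors of \eqref{eq:matrix}.
For $\varepsilon>0$, put
\begin{gather*}
K:=\{x\in\R^n:\Phi\le\varepsilon,\ \|x\|\le R,\ g_i\ge-\varepsilon\text{ for all }i\}\,,\\
Q:=(\varepsilon-\Phi)(R^2-\|x\|^2)\prod_{i=1}^m(g_i+\varepsilon)\,.
\end{gather*}
Then $\deg Q\le5md$.

Let $\eta>0$ be less than half of every gap between elements of $f(X)$.
By compactness, we can fix $\varepsilon$ so that every value of $f$ on $K$ is at distance less than $\eta$ from $f(X)$.
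Each set $K_t:=K\cap\{|f-t|<\eta\}$ is then compact.
We have $Q\ge0$ on $K_t$, and the points of $K_t$ with $Q>0$ are interior points. They include the points marked for $t$.

Choose a small $\vartheta>0$ that is a regular value of $g_j(\zeta,\cdot)^2$ for all marked $\zeta$.
For each marked pair $(\zeta,t)$, the set $K_t\cap\{x_1=\zeta,\ g_j^2=\vartheta\}$ contains a point with $Q>0$.
So for small $v\in\R^{n-1}$, the maximum of $Q+\langle v,x'\rangle$ on this set is attained where $Q>0$.
The maximizer lies in
\[
\Gamma_v:=\{x\in\C^n\,:\,g_j^2=\vartheta,\ \nabla'g_j\ne0,\ \nabla'Q+v\in\C\,\nabla'g_j\}\,.
\]
The complex pairs $(x,v)$ with $x\in\Gamma_v$ form a variety of dimension $n$.
Hence $\dim\Gamma_v\le1$ for general $v$.
Locally, $\Gamma_v$ is defined by $n-1$ equations, so it has pure dimension one.
Its closure is a union of components of the variety defined by $g_j^2-\vartheta$ and by $2\times2$ minors of degree at most $6md$.
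Thus $\deg\Gamma_v\le\Delta$.

It follows that the image of $\Gamma_v$ under $(x_1,f)$ lies in the zero set of a non-zero polynomial $P_\eta(\zeta,t)$ of degree at most $e\Delta$ in $\zeta$ and at most $\Delta$ in $t$.
Normalize $P_\eta$ and let $\eta\to0$ along a subsequence.
The limit $P_0\ne0$ vanishes at every marked pair.
So $P_0(\cdot,t)=0$ for all $t\in\mathcal T$, and therefore $|\mathcal T|\le\Delta$.
\end{proof}

\begin{lemma}\label{lem:face}
Let $n\ge3$, let $f(X)$ be finite, and let $g_j\ne0$.
For every $\phi:f(X)\to\R$, the function $\phi\circ f$ agrees on $X_j$ with a polynomial in $x$ of degree $O_n(e\,m^{n-2}d^{n-1})$.
\end{lemma}
\begin{proof}
The set $X_j':=X_j\setminus f^{-1}(\mathcal T_j)$ is finite.
Let $a\in X_j'$ have active set $J$.
Let $Y_J\subset\R^n$ be the set on which the $g_i$, $i\in J$, vanish and $\nabla f,(\nabla g_i)_{i\in J}$ are dependent. It is defined in degree at most $nd$.
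Near $a$, we have $Y_J\subset X_j$, and $f$ is constant on $X_j$. So $a$ is isolated in $Y_J$.

Lemma \ref{lem:isolated} gives a polynomial of degree $O_n(d^{n/2})$ that equals $1$ at $a$ and $0$ at the other points of $X_j'$ with active set $J$.
Multiply it by $\prod_{i\notin J}g_i$.
The product is non-zero at $a$. It vanishes at every other point of $X'_j$, except possibly at those whose active set is strictly contained in $J$.
These products form a triangular basis of the functions on $X_j'$, of degree at most $md+O_n(d^{n/2})$.

Let $P$ interpolate $\phi$ on $\mathcal T_j$.
On $X_j$ we can now write $\phi\circ f=P(f)+p\prod_{t\in\mathcal T_j}(f-t)$, with $p$ in the span of this basis.
Lemma \ref{lem:count} gives the degree bound.
\end{proof}

\section{Upper bounds for the representation based on the Fritz John conditions}\label{sec:upper}
In both cases we interpolate $\sqrt f$ on $Z$ and square the result.

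\subsection{The case of finite image over the reals}
The first theorem keeps the finiteness assumption under which \eqref{eq:mai} was proved.

\begin{theorem}\label{th:up.real}
Let $n\ge3$, let $f,g_1,\dots,g_m\in\R_d[x]$ with all $g_j\ne0$, and let $e=\deg f\ge1$.
Assume that $f\ge0$ on $S(g)$ and that $f(C(g)\cap S(g))$ is finite. Then
\[
w(f,g)=O_n\big(e\,m^{n-2}d^{n-1}+e^{n+1}\big)\,.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sard}, $f(X)$ is finite.
Let $\mathcal E_k:=\R_k[x,\bar\lambda]|_Z$, and let $w_1$ be the bound in Lemma \ref{lem:face}.
For $t\in f(X)$, let $\chi_t:Z\to\{0,1\}$ be the indicator function of $\{f=t\}$.
On $Z$, if $j\ge1$ and $\lambda_j\ne0$, then $x\in X_j$.
Hence $\lambda_j\chi_t\in\mathcal E_{w_1+1}$ for $j\ge1$.
The equations $h_{\FJ}=0$ give
\[
\partial_if=\sum_{j=1}^m\lambda_j\,(\lambda_j\partial_if+\lambda_0\partial_ig_j)\qquad\text{on }Z\,.
\]
So $\chi_t\,\partial_if\in\mathcal E_{w_1+d+1}$ for all $i$.

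Let $\mathcal T_0$ be the set of critical values of $f:\C^n\to\C$. By B\'ezout's theorem, $|\mathcal T_0|\le e^n$.
For $t\in f(X)\setminus\mathcal T_0$, (d) gives $1=a_0(f-t)+\sum_ia_i\partial_if$ with $\deg a_i\le(3e)^n$, and we may take the $a_i$ real.
Multiplying by $\chi_t$ shows that $\chi_t\in\mathcal E_{w_2}$, where $w_2:=w_1+d+1+(3e)^n$.

Finally, let $P$ interpolate $t\mapsto\sqrt t$ on $\mathcal T_0\cap f(X)$. On $Z$ we have
\[
\sqrt f=P(f)+\sum_{t\in f(X)\setminus\mathcal T_0}\big(\sqrt t-P(t)\big)\chi_t\,.
\]
Thus $w(f,g)\le\max\{e^{n+1},w_2\}$.
\end{proof}

\subsection{The case of finite image over the complex numbers}
Under the stronger assumption, the multipliers are not needed in the representation.

\begin{theorem}\label{th:up.complex}
Let $n\ge2$, let $f,g_1,\dots,g_m\in\R_d[x]$, and let $e=\deg f\ge1$.
Assume that $f\ge0$ on $S(g)$ and that $f(C_\C(g))$ is finite.
Then $f=p^2$ on $Z$ for some $p\in\R[x]$ with
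\[
\deg p\le3n\sqrt e\,\big((m+1)d\big)^{n/2}\,.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sard}, $f(X_\C)$ is finite. In particular, $X_\C\ne\C^n$.
Apply Lemma \ref{lem:sqrt} with $V=X_\C$, $\delta=(m+1)d-1$, and $\phi(t)=\sqrt{|t|}$.
Taking the real parts of the coefficients gives $p\in\R[x]$ with $p=\sqrt f$ on $X$.
\end{proof}

\section{Lower bounds for the representation and for exact polynomial optimization}\label{sec:lower}

\subsection{The case of no real degenerate point}
The next theorem matches Theorem \ref{th:up.real} for linear objectives.

\begin{theorem}\label{th:low.real}
Let $n\ge3$ and $a,b\ge1$ be integers, and let $c>0$. Set
\[
m:=(n-2)a+2\,,\qquad N:=a^{n-2}b^{n-1}\,,\qquad f:=x_1\,.
\]
There are non-zero $g_1,\dots,g_m\in\R_{6b+8}[x]$ such that $S(g)$ is non-empty and compact, $0\le f\le1$ on $S(g)$, $C(g)=\emptyset$, and the following hold for all $1\le k<N/2$:
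\begin{enumerate}
\item no element of $P_k(g)$ agrees with $f+c$ on $Z$, and none does on $Z^+$;
\item $\rho_k(f,g,h)\le\tau_k(f,g,h)<-c$ for $h=h_{\FJ}$ and for $h=h_{\FJ}^+$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a union of boxes.}
We choose univariate polynomials $\gamma_1,\dots,\gamma_{m-1}$ of degree $2b$, each in one of the variables $u_1,\dots,u_{n-1}$.
All their roots will be simple, pairwise distinct, and in $(0,1/n)$.

Let $\gamma_1(u_1)$ have negative leading coefficient, so that $\{\gamma_1\ge0\}$ consists of $b$ intervals.
To each other variable we assign $a$ polynomials.
The first is chosen like $\gamma_1$.
Each further one has positive leading coefficient and all its roots inside one of the intervals obtained so far, so it adds $b$ intervals.
The set $\{\gamma_1\ge0,\dots,\gamma_{m-1}\ge0\}\subset\R^{n-1}$ is then a union of $b(ab)^{n-2}=N$ disjoint boxes.
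Let $u^{(1)},\dots,u^{(N)}$ be their lower corners.
For general roots, the sums $s_\nu:=\sum_iu_i^{(\nu)}$ are distinct.

\emph{Step 2: the constraints.}
Write $x=(s,z_2,\dots,z_{n-1},y)$. For $0<\varepsilon\le1$, put
\[
\omega:=y^2+\varepsilon\,,\qquad u_i:=z_i/\omega\quad(2\le i\le n-1)\,,\qquad u_1:=s-\sum_{i\ge2}u_i\,,
\]
and define
\[
g_1:=\omega^{2b+4}\gamma_1\,,\qquad g_j:=\omega^{2b+2}\gamma_j\quad(1<j<m)\,,\qquad g_m:=1-y^2\,.
\]
These are polynomials in $x$ of degree at most $6b+8$.
The functions $(u,y)$ are global smooth coordinates on $\R^n$.
In them, $S(g)$ is the product of the union of boxes with $[-1,1]$, and $f=\sum_iu_i$.
At any real point, the active constraints correspond to simple roots in different coordinates.
Hence $C(g)=\emptyset$.

\emph{Step 3: arcs of Fritz John pairs.}
Fix $\nu$ and consider the arc $u=u^{(\nu)}$, $|y|\le1/2$.
Its active constraints are $g_{j_1},\dots,g_{j_{n-1}}$, one for each $u_i$, with $j_1=1$.
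The derivatives $\beta_i:=\gamma_{j_i}'(u_i^{(\nu)})$ are positive.
Since $\nabla f=\sum_i\nabla u_i$, we have $\mu_0\nabla f=\sum_{j\ge1}\mu_j\nabla g_j$ on the arc, where
\[
\mu_0=\beta_1\omega^{2b+4}\,,\qquad\mu_1=1\,,\qquad\mu_{j_i}=(\beta_1/\beta_i)\,\omega^2\quad(i\ge2)\,,
\]
and the other $\mu_j$ are zero.
In the case of $Z^+$, replace each entry of $\mu$ by its square root.
In both cases, $\mu$ is a polynomial in $\omega$, and its value $\mu^0=(0,1,0,\dots,0)$ at $\omega=0$ does not depend on $\nu$.
Let $Z_0$ consist of the $N$ arcs with the multipliers $\bar\lambda=\pm\mu/\|\mu\|$.
Then $Z_0\subset Z$ (resp.\ $Z_0\subset Z^+$).

\emph{Step 4: evaluation at a complex point.}
Let $1\le k<N/2$, and suppose that $f+c=\sum_\alpha\sigma_\alpha g^\alpha$ on $Z_0$, with right-hand side in $P_k(g)$.
We derive a contradiction for small $\varepsilon$.
The implied constants below depend neither on $\varepsilon$ nor on the $\sigma_\alpha$.

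By averaging over $\bar\lambda\mapsto-\bar\lambda$, we may assume that each $\sigma_\alpha$ is a sum of squares of polynomials $p$ that are even or odd in $\bar\lambda$.
For such a $p$, choose $k'\in\{k,k+1\}$ of the same parity as $p$.
On the $\nu$th arc, with $\bar\lambda=\mu/\|\mu\|$, we can write
\[
p=A_{p,\nu}(y)/\|\mu\|^{k'}\,,
\]
where $A_{p,\nu}$ is a real polynomial of degree $O(1)$.
At $y=\mathrm i\sqrt\varepsilon$ we have $\omega=0$, $z=0$, and $\sum_j\mu_j^2=1$. Therefore
\[
A_{p,\nu}(\mathrm i\sqrt\varepsilon)=\pi_p(s_\nu)\,,\qquad\text{where }\pi_p(s):=p(s,0,\mathrm i\sqrt\varepsilon,\mu^0)\,.
\]
The polynomial $\pi_p\in\C[s]$ has degree at most $k$ and does not depend on $\nu$.

On each arc, the representation is an identity of rational functions in $y$. Evaluate it at $y=\mathrm i\sqrt\varepsilon$.
All terms that contain some $g_j$ with $j<m$ vanish, and we get
\begin{equation}\label{eq:univ}
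s+c=\sum_p\kappa_p\,\pi_p(s)^2
\end{equation}
for $s=s_1,\dots,s_N$.
Here $p$ runs over the polynomials squared in the weights of $1$ and $g_m$, and $\kappa_p\in\{1,1+\varepsilon\}$.
Since $2k<N$, equation \eqref{eq:univ} holds for all $s$.

On the real arcs, $g_m\ge3/4$ and all terms of the representation are non-negative. So $\sum_pp^2=O(1)$ there.
Every real polynomial $A$ of degree $O(1)$ satisfies
\[
\big(\im A(\mathrm i\sqrt\varepsilon)\big)^2=O(\varepsilon)\int_{-1/2}^{1/2}A(y)^2\,dy\,.
\]
Hence $\sum_p(\im\pi_p(s_\nu))^2=O(\varepsilon)$ for every $\nu$.
For real $s$, the function $\im\pi_p(s)$ is a polynomial of degree less than $N$.
Lagrange interpolation thus gives $\sum_p(\im\pi_p(-c-1))^2=O(\varepsilon)$.
Taking real parts in \eqref{eq:univ} at $s=-c-1$ yields $-1\ge-O(\varepsilon)$, which is false for small $\varepsilon$.

This proves the first statement, even with $Z_0$ in place of $Z$ or $Z^+$.
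The second follows from Lemma \ref{lem:dual}.
\end{proof}

\begin{remark}
This example satisfies the hypotheses of Theorems 1--4 and 6--9 of \cite{mai2}, so the lower bound applies to all of them.
With $a=n$ and $b=1$, at most $n^2$ constraints of degree at most $14$ force order $n^{n-2}/2$.
Moreover, the arcs consist of local minimizers.
By Lemma \ref{lem:dual}, the bound survives the addition of any equations that hold at all local minimizers with their multipliers.
\end{remark}

\subsection{The case of no complex degenerate point}
When $C_\C(g)=\emptyset$, we let the curves approach each other at infinity instead.
The construction combines Chebyshev polynomials with a chain of repeated powers, as used in \cite{gv,kollar}.

\begin{theorem}\label{th:low.complex}
Let $n\ge4$ be even, let $b\ge2$ be an integer, and let $c>0$. Set $N:=b^{n/2}$ and $f:=x_1+2$.
There are $g_1,\dots,g_{n+1}\in\R_{2b+2}[x]$, one of which defines a ball, such that $S(g)\ne\emptyset$, $f\ge0$ on $S(g)$, $C_\C(g)=\emptyset$, and the following hold for all $1\le k<N/2$:
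\begin{enumerate}
\item no element of $P_k(g)$ agrees with $f+c$ on $Z$;
\item $\rho_k(f,g,h)\le\tau_k(f,g,h)<-c$ for every tuple $h$ that vanishes on $Z$, in particular for $h=h_{\FJ}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the curves.}
Write $n=2a+2$ and $x=(s,t,y_1,z_1,\dots,y_a,z_a)$.
Let $T_b$ be the Chebyshev polynomial of degree $b$, and let $\tilde T(y,z):=y^bT_b(z/y)$.
Define $n-1$ polynomials of degree at most $b+1$ by
\begin{align*}
\eta_1&:=t^by_1-1\,,&\eta_2&:=z_1-y_1T_b(s)\,,\\
\eta_{2i+1}&:=y_{i+1}-y_i^b\,,&\eta_{2i+2}&:=z_{i+1}-\tilde T(y_i,z_i)\qquad(1\le i<a)\,,\\
\eta_{n-1}&:=\tilde T(y_a,z_a)\,.
\end{align*}
The first $2a$ of them define the surface
\begin{equation}\label{eq:surface}
y_i=t^{-b^i}\,,\qquad z_i=t^{-b^i}\,T_{b^i}(s)\,,\qquad t\ne0\,.
\end{equation}
On this surface, $\eta_{n-1}=t^{-N}T_N(s)$.
So the complex zero set $V$ of $\eta$ consists of the $N$ curves $s=s_\nu$, where $s_1,\dots,s_N\in(-1,1)$ are the simple roots of $T_N$.
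Along the $\nu$th curve,
\begin{equation}\label{eq:grad}
\nabla\eta_{n-1}=t^{-N}T_N'(s_\nu)\nabla s+\sum_{i=1}^{2a}\beta_i\nabla\eta_i
\end{equation}
for some functions $\beta_i$ of $t$.

The Jacobian matrix of $\eta_1,\dots,\eta_{2a}$ with respect to $y_1,z_1,\dots,y_a,z_a$ is triangular, with diagonal $(t^b,1,\dots,1)$.
Together with \eqref{eq:grad}, this shows that the gradients of all the $\eta_i$ are independent on $V$.
As $t\to+\infty$, the off-diagonal entries of this matrix stay bounded, and so does its inverse.
Also $\nabla\eta_{n-1}=O(t^{-(b-1)b^a})$ and $(b-1)b^a\ge N/2$.
Comparing the $(y,z)$-components in \eqref{eq:grad} gives
\begin{equation}\label{eq:beta}
\beta_i=O(t^{-N/2})\,.
\end{equation}

\emph{Step 2: the constraints.}
Let $M$ be a general real square matrix of size $n-1$, and let $Q$ be a general positive definite quadratic form. Put
\[
(g_1,\dots,g_{n-1})^\top:=M\eta\,,\qquad g_n:=y_a^{2b}f-Q(\eta)\,,\qquad g_{n+1}:=1-\|x\|^2/R^2\,.
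\]
Every subfamily of $g_1,\dots,g_{n-1}$ has independent gradients on its complex zero set.
This holds on $V$ by Step 1, and off $V$ by Bertini's theorem.
The polynomial $g_n$ has no zero on $V$.
Off $V$, its value is a non-constant affine function of $Q$.
So for general $Q$, zero is a regular value of $g_n$ on each of these zero sets.
Finally, $\sum_ix_i^2$ has finitely many critical values on each of the resulting smooth varieties.
Hence $C_\C(g)=\emptyset$ for all but finitely many $R$.

At a real point with $y_a=0$, we have $\eta\ne0$ and thus $g_n<0$.
Consequently $g_n\ge0$ implies $f\ge0$.

\emph{Step 3: the multipliers.}
On the $\nu$th curve, for $t>0$, let $\bar\lambda(t)$ be the unit vector in the direction
\[
\big(t^{-N}T_N'(s_\nu),\ (-\beta_1,\dots,-\beta_{2a},1)M^{-1},\ 0,\ 0\big)\,.
\]
By \eqref{eq:grad}, the pair $(x,\bar\lambda(t))$ is a zero of $h_{\FJ}$.
The vector $\bar\lambda(t)$ is real analytic in $t$ and does not depend on $R$.
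By \eqref{eq:beta},
\begin{equation}\label{eq:lim}
\bar\lambda(t)=\bar\lambda^\infty+O(t^{-N/2})\qquad(t\to+\infty)\,,
\end{equation}
where $\bar\lambda^\infty$ does not depend on $\nu$.
Let $Z_0$ be the compact set of these pairs with $1\le t\le2$.
For large $R$, we have $Z_0\subset Z$.

\emph{Step 4: passage to infinity.}
Fix $1\le k<N/2$, and suppose that $f+c\in P_k(g)|_{Z_0}$ for arbitrarily large $R$.
Since $g_1,\dots,g_{n-1}$ vanish on $Z_0$, we have $f+c=q_R+q_R'\,g_{n+1}$ there, with $q_R,q_R'\in P_k(g_n)$.
On $Z_0$, the function $g_{n+1}$ tends to $1$ uniformly.
So $q_R'$ stays bounded, and $q_R+q'_R\to f+c$.
By the closedness in Lemma \ref{lem:dual},
\[
f+c=\sum_lp_l^2+\sigma g_n\quad\text{on }Z_0\,,\qquad\deg p_l\le k\,,\quad\deg\sigma\le2k\,.
\]
By analyticity, this identity holds on each curve for all $t>0$.
As $t\to+\infty$, we have $g_n=O(t^{-2N})$ and $\sigma=O(t^{2k})$.
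So $\sum_lp_l^2\to s_\nu+2+c$, and each $p_l$ stays bounded.
By \eqref{eq:lim},
\[
p_l(x,\bar\lambda(t))-p_l(x,\bar\lambda^\infty)=O(t^{k-N/2})\longrightarrow0\,.
\]

Substitute \eqref{eq:surface} into $p_l(x,\bar\lambda^\infty)$.
The result is a Laurent polynomial in $t$. Let $\pi_l(s)$ be its constant coefficient.
A monomial $s^it^j\prod_ry_r^{i_r}z_r^{j_r}$ contributes to $\pi_l$ only if $j=\sum_r(i_r+j_r)b^r$.
Its contribution then has degree $i+\sum_rj_rb^r\le i+j\le k$ in $s$.
Thus $\deg\pi_l\le k$.

A Laurent polynomial that is bounded as $t\to+\infty$ tends to its constant coefficient.
Hence $s+2+c=\sum_l\pi_l(s)^2$ at the $N>2k$ points $s_\nu$, and so for all real $s$.
This is impossible.
So $f+c\notin P_k(g)|_{Z_0}$ for all large $R$, and Lemma \ref{lem:dual} completes the proof.
\end{proof}

\begin{remark}
The Jacobian relaxation of \cite{nie} uses all products of the $g_j$, together with equations in $x$ that vanish on $X$.
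Its nonsingularity assumption holds when $C_\C(g)=\emptyset$.
By Theorem \ref{th:low.complex}, it can therefore be inexact at all orders below $b^{n/2}/2$ under that assumption.
Step 4 also shows that the exponent $n/2$ in Lemma \ref{lem:sqrt} is optimal for even $n\ge4$: interpolating $\sqrt{s+2}$ on $V$ needs degree at least $N/2$.
\end{remark}

\subsection{Optimal exponents}
We collect the four theorems in the following statement.

\begin{corollary}
Fix $e_0\ge1$.
Consider non-zero $g_1,\dots,g_m\in\R_d[x]$ and non-constant $f\in\R_{e_0}[x]$ with $f\ge0$ on $S(g)$, where $d\ge\max\{20,e_0\}$.
\begin{enumerate}
\item Fix $n\ge3$.
Over all such problems with $f(C(g)\cap S(g))$ finite, the maximum of $w(f,g)$ is $\Theta(m^{n-2}d^{n-1})$, uniformly in $m\ge n$ and $d$.
\item Fix an even $n\ge4$ and $m\ge n+1$.
Over all such problems with $f(C_\C(g))$ finite, the maximum of $w(f,g)$ is $\Theta(d^{n/2})$.
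\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{th:up.real} and \ref{th:up.complex}.
For the lower bounds, apply Theorem \ref{th:low.real} with $a=\lfloor(m-2)/(n-2)\rfloor$ and $b=\lfloor(d-8)/6\rfloor$, and Theorem \ref{th:low.complex} with $b=\lfloor(d-2)/2\rfloor$.
In both cases $N\ge4$.
A representation of $f$ gives one of $f+c$, so $w(f,g)\ge N/2$.
To reach exactly $m$ constraints, add copies of the constant $1$.
Their multipliers vanish on $Z$, so $w(f,g)$ does not change.
\end{proof}

\begin{remark}
We do not claim that the dependence on $\deg f$ in Theorems \ref{th:up.real} and \ref{th:up.complex}, or on $m$ in Theorem \ref{th:up.complex}, is optimal.
Both examples use the normalization $\|\bar\lambda\|=1$.
They give no lower bound for the Karush--Kuhn--Tucker hierarchies of \cite{mai2} or for its hierarchy with denominators.
\end{remark}

\end{document}
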